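# Which Boolean Safety Specifications Admit a Smooth Control Barrier Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety specifications built from AND and OR are often smoothed into one control barrier function (CBF) candidate, with no guarantee that the candidate satisfies the CBF inequality. This paper determines when some smoothing does. For control-affine systems with a compact convex input set, the min–max function of the specification is a uniform limit of valid CBFs if and only if every *essential* set of tied constraints can be served by one input. Essential sets are determined by the logic, through the contractibility of two simplicial complexes. Necessity assumes that tied constraints have affinely independent gradients. Sufficiency needs no further assumption for time-periodic CBFs. For time-invariant CBFs, it assumes an additional compatibility condition at unsafe states where the system can stand still. Essential sets can be exponentially smaller than the sets of constraints that earlier certificates require to be compatible. If each constraint occurs once in the formula, then under the same independence assumption, a buffered log-sum-exp smoothing is valid on compact sets whenever valid approximations exist. With repeated constraints it can fail for all parameter values, although valid smooth CBFs exist.

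## I. INTRODUCTION

A control barrier function (CBF) turns a state constraint into an inequality on the input [1]. Realistic safety requirements combine many constraints through logic, and it is attractive to represent the whole requirement by one smooth function. The resulting controller is justified only if that function is a valid CBF, meaning that its inequality can always be satisfied.

Boolean compositions were treated by nonsmooth barrier functions in [3] and smoothed by log-sum-exp formulas in [4]. Molnar and Ames [2] extended the smoothing to arbitrarily nested specifications and bounded its error. They left open whether the nested candidate is valid, and noted that other smoothings might be used. Alan and De Schutter [5] proved validity for conjunctions under a strict compatibility condition. Ong et al. [6] preserved nested specifications exactly by imposing one inequality per constraint. These certificates require a single input to serve all constraints on which the specification locally depends. General smoothing theory based on Clarke's gradient [7] leads to the same requirement. In the other direction, converse theorems start from a set already known to be safe [8], and Brockett-type results give global necessary conditions [9], [10].

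This paper gives a pointwise criterion for a Boolean specification to be approximable by valid CBFs of any functional form, under bounded inputs. Only certain *essential* sets of constraints have to be compatible. The criterion is necessary when tied constraints have affinely independent gradients. It is sufficient for time-periodic CBFs, and also for time-invariant CBFs under a condition at unsafe rest states. In particular, smooth CBFs can approximate a safe set arbitrarily well even when its constraints conflict and no continuous controller keeps that set invariant.

Several ingredients come from other fields. The complexes are those used by Kahn, Saks and Sturtevant to study decision trees [11]. Vichery [12] showed that homologically nontrivial slopes persist under uniform limits, which is a precursor of the necessity argument. The use of the h-cobordism theorem to remove an isolated critical point follows King [13]. The ordered patching of controllers is related to patchy feedback [14], and averaging along a flow is a classical converse Lyapunov device. The main new step is to turn the removal of a critical point into a feedback that respects the nonlinear dynamics and the input bounds.

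Section II states the problem. Section III presents the criterion, its consequences and two examples. Section IV concludes, and the Appendix contains the proofs.

## II. CONTROL BARRIER FUNCTIONS

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U,\tag{1}$$
where $f,g$ are locally Lipschitz and $U\subset\mathbb R^m$ is nonempty, compact and convex. A *controller* is a locally Lipschitz feedback with values in $U$. A state $x$ is a *rest state* if $f(x)+g(x)u=0$ for some $u\in U$. For a differentiable function $h$, write $\dot h(x,u)=\nabla h(x)\cdot(f(x)+g(x)u)$.

Fix an open set $D\subseteq\mathbb R^n$, possibly unbounded, and an increasing homeomorphism $\alpha$ of $\mathbb R$ with $\alpha(0)=0$.

**Definition 1** ([1]). A function $h\in C^1(D)$ is a *CBF on $D$* if
$$\max_{u\in U}\dot h(x,u)\ge-\alpha(h(x))\qquad\forall x\in D.\tag{2}$$
It is *strict* if the inequality is strict. For a time-dependent $h$, the term $\partial_th$ is included in $\dot h$.

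For a strict CBF, a partition of unity gives a smooth controller that satisfies the inequality [15]. This controller keeps solutions in $\{h\ge0\}$ for as long as they remain in $D$.

### A. Motivation: Validity of a Composed Candidate

Let $h_1,\dots,h_N\in C^1(\mathbb R^n)$ be constraints. An AND/OR formula defines a nonconstant monotone function $\varphi$ from subsets of $\{1,\dots,N\}$ to $\{0,1\}$. The value $\varphi(T)=1$ means that the formula is true when exactly the constraints in $T$ hold. Replacing OR by max and AND by min gives
$$\hat\varphi(y)=\max_{T:\,\varphi(T)=1}\ \min_{i\in T}y_i,\qquad h_{\rm c}(x)=\hat\varphi\big(h_1(x),\dots,h_N(x)\big).\tag{3}$$
The specified safe set is $\mathcal C_{\rm c}=\{h_{\rm c}\ge0\}$.

The candidate of [2] is $h_\kappa-b/\kappa$. Here $b$ is a buffer, and $h_\kappa$ is obtained by replacing each max and min in the formula by
$$\tfrac1\kappa\ln\sum_je^{\kappa y_j}\qquad\text{and}\qquad-\tfrac1\kappa\ln\sum_je^{-\kappa y_j},\tag{4}$$
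respectively. As $\kappa\to\infty$, $h_\kappa$ converges uniformly to $h_{\rm c}$, but this does not imply (2). We ask when $h_{\rm c}$ is a uniform limit of functions that do satisfy (2).

## III. VALID CBFS FOR BOOLEAN SPECIFICATIONS

### A. Essential Sets of Constraints

For a nonempty index set $S$, define
$$\gamma_S(x)=\max_{u\in U}\min_{i\in S}\dot h_i(x,u).\tag{5}$$
The set $S$ is *compatible at $x$* if $\gamma_S(x)\ge-\alpha(h_{\rm c}(x))$, and *strictly compatible* if the inequality is strict.

A *restriction* of a Boolean function to $S$ is obtained by declaring each index outside $S$ true or false. The constraints *tied* at $x$ are those in
$$A(x)=\{i:h_i(x)=h_{\rm c}(x)\}.$$
The *local specification* $\varphi_x$ is the restriction of $\varphi$ to $A(x)$ in which $i$ is declared true if $h_i(x)>h_{\rm c}(x)$ and false if $h_i(x)<h_{\rm c}(x)$. It is nonconstant, and near $x$ we have $h_{\rm c}=\hat\varphi_x((h_i)_{i\in A(x)})$. The indices on which $\varphi_x$ depends form the *relevant set* $R(x)$.

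A nonconstant monotone function $\theta$ on the subsets of $S$ determines two simplicial complexes:
$$K_0(\theta)=\{T\subseteq S:\theta(T)=0\},\qquad K_1(\theta)=\{T\subseteq S:\theta(S\setminus T)=1\}.\tag{6}$$
The first lists the sets of constraints that do not suffice for safety. The second lists the sets that may be violated together.

**Definition 2.** The function $\theta$ is *removable* if both $K_0(\theta)$ and $K_1(\theta)$ are contractible. The complex $\{\emptyset\}$ is not contractible. A set $S\subseteq A(x)$ is *essential at $x$* if some nonconstant restriction of $\varphi_x$ to $S$ is not removable.

If $\theta$ does not depend on one of its indices, then both complexes are cones. Hence essential sets are contained in $R(x)$. There is always an essential singleton.

For $x'$ near $x$, the function $\varphi_{x'}$ is a restriction of $\varphi_x$. Therefore
$$R(x')\subseteq R(x),\qquad\text{and every set essential at }x'\text{ is essential at }x.\tag{7}$$

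### B. Existence of a Single Smooth CBF

Each direction of the main theorem uses one assumption.

**Assumption 1.** For every $x\in D$, the gradients $\nabla h_i(x)$, $i\in A(x)$, are affinely independent.

**Assumption 2.** At every rest state $x\in D$ with $h_{\rm c}(x)\le0$, the set $R(x)$ is compatible.

For $C^\infty$ constraints, Sard's theorem shows that Assumption 1 holds after adding almost any constants to the $h_i$. Assumption 2 holds whenever the system cannot stand still in $D\setminus\mathcal C_{\rm c}$, because $\gamma_S\ge0$ at every rest state.

**Theorem 1.** *Consider the following statements.*

- **(A)** *For every $\varepsilon>0$ there is a CBF $h$ on $D$ with $|h-h_{\rm c}|\le\varepsilon$ on $D$.*
- **(B)** *For every $x\in D$, every set essential at $x$ is compatible at $x$.*

*Then:*

1. *Under Assumption 1, (A) implies (B).*
2. *Under Assumption 2, (B) implies (A). The CBF can be chosen strict and $C^\infty$, with $h_{\rm c}\le h\le h_{\rm c}+\varepsilon$. If compatibility is strict in both (B) and Assumption 2, it can instead be chosen with $h_{\rm c}-\varepsilon\le h\le h_{\rm c}$, so that $\{h\ge0\}\subseteq\mathcal C_{\rm c}$.*
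3. *If $h$ may depend periodically on time, part 1 still holds, and part 2 holds without Assumption 2.*

When an essential conflict occurs on the boundary, it rules out more than approximations of the function $h_{\rm c}$.

**Theorem 2.** *Suppose that $h_{\rm c}(x)=0$, that the gradients $\nabla h_i(x)$, $i\in A(x)$, are linearly independent, and that $\gamma_S(x)<0$ for some set $S$ essential at $x$. Then there is $\varepsilon>0$ such that every controller, even a time-varying one, has a closed-loop solution passing from $\{h_{\rm c}\ge\varepsilon\}$ to $\{h_{\rm c}\le-\varepsilon\}$.*

Thus no controller makes any set between $\{h_{\rm c}\ge\varepsilon\}$ and $\{h_{\rm c}>-\varepsilon\}$ invariant, whatever function describes that set.

**Remark 1.** The paper [2] takes $U=\mathbb R^m$. Applied to balls of increasing radius, Theorem 1 describes approximation with a uniform bound on the inputs. Nothing is claimed about necessity when the inputs may grow without bound as $\varepsilon\to0$.

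### C. Consequences for the Composition of Constraints

Contractibility of a general complex cannot be decided by an algorithm; see the appendix of [16]. However, two simple tests often settle Definition 2. A nonzero reduced Euler characteristic excludes removability, and a short decision tree guarantees it.

**Corollary 1.** *Suppose that $\varphi$ can always be evaluated by adaptively inspecting at most $d$ constraints. Then every essential set has at most $d$ elements. Hence, under Assumption 2, (A) holds if at each $x\in D$ every set of at most $d$ tied constraints is compatible.*

Call a formula *read-once* if each constraint occurs in it once. All examples in [2] have this form. For such formulas, no other smoothing is valid in more cases than (4).

**Theorem 3.** *For a read-once formula, $R(x)$ is essential at every $x$. If (B) holds, then for every compact $Q\subset D$ and every $\varepsilon>0$, the function $h_\kappa+\varepsilon$ satisfies (2) strictly on $Q$ for all large $\kappa$. If compatibility in (B) is strict, the same holds for $h_\kappa-b/\kappa$ with any fixed $b$. In particular, under Assumption 1, the conclusion for $h_\kappa+\varepsilon$ follows from (A).*

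Repeated constraints change the picture.

**Example 1.** Consider $N$ batteries that drain at rate $\beta$ and share one charger:
$$\dot x=u-\beta\mathbf 1,\qquad U=\Big\{u\ge0:\sum_iu_i\le1\Big\},\qquad h_i(x)=x_i.\tag{8}$$
Here $\gamma_S=1/|S|-\beta$, and there are no rest states if $\beta>1/N$.

Suppose that $\varphi$ depends on all $N$ constraints. For each $i$, there are states arbitrarily close to the origin where $x_i=0$ and $h_{\rm c}=x_i$ locally. A continuous feedback that keeps $\mathcal C_{\rm c}$ invariant must have $u_i\ge\beta$ at these states, and hence at the origin. So exact invariance requires $\beta\le1/N$.

Take $N=4$, and require two adjacent batteries to be charged:
$$\varphi=(1\wedge2)\vee(2\wedge3)\vee(3\wedge4).\tag{9}$$
After inspecting constraint 2, what remains is either $1\vee3$ or $3\wedge4$, so $d=3$. Let $\alpha(r)=r$ and $1/4<\beta<1/3$. By Corollary 1 and Theorem 1, there are smooth strict CBFs on $D=\{h_{\rm c}>\beta-1/3\}$ whose safe sets approximate $\mathcal C_{\rm c}$ arbitrarily well from inside.

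The threshold $1/3$ is sharp. Declaring constraint 4 false leaves $2\wedge(1\vee3)$, whose complex $K_0$ is disconnected. So $\{1,2,3\}$ is essential at the origin, and Theorem 2 applies when $\beta>1/3$.

The smoothing (4) of formula (9) does not reach this threshold. Its gradient at every point $s\mathbf 1+\kappa^{-1}(0,\ln2,\ln2,0)$ is $(8,13,13,8)/42$. For any $\kappa$ and $b$, one such point lies on the zero level of the candidate $h=h_\kappa-b/\kappa$, and there $\max_u\dot h=13/42-\beta$. For $13/42<\beta<1/3$, the candidate is therefore invalid for all parameter values, although valid smooth CBFs exist.

**Example 2.** In (8), take the monotone address function [17]. It has an even number $a$ of address constraints, and one data constraint for each set of $a/2$ address constraints. It is true if more than $a/2$ address constraints hold, or if exactly $a/2$ hold together with their data constraint.

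This function depends on all $N=a+\binom a{a/2}$ constraints, but $d=a+1=O(\log N)$. Exact invariance by continuous feedback requires $\beta\le1/N$. Arbitrarily accurate smooth CBFs exist on a neighborhood of $\mathcal C_{\rm c}$ whenever $1/N<\beta<1/(a+1)$. The gap between the two requirements is thus exponential.

## IV. CONCLUSION

Under the stated assumptions, a Boolean specification can be approximated by valid smooth CBFs exactly when its essential sets are compatible. The criterion justifies log-sum-exp smoothing for read-once formulas, and shows that other smoothings can do strictly better when constraints are shared. The general construction is an existence proof and gives no closed formula. Whether Assumption 2 can be dropped for time-invariant CBFs remains open.

## APPENDIX

### A. The Geometry of a Tie

Let $\theta$ be nonconstant and monotone on the subsets of $S$, and write $H=(h_i)_{i\in S}$. The function $\hat\theta$ is monotone, positively homogeneous and 1-Lipschitz in the maximum norm. It satisfies
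$$\hat\theta(y+t\mathbf 1)=\hat\theta(y)+t,\qquad \hat\theta(y)>t\iff\theta(\{i:y_i>t\})=1.\tag{10}$$
By the minimax theorem, if $\gamma_S(x_0)<c$, then there is a probability vector $p$ with
$$\max_{u\in U}p\cdot\dot H(x_0,u)<c.\tag{11}$$
A small perturbation makes all entries of $p$ positive. For any such positive probability vector, define
$$F(y)=\hat\theta(y)-p\cdot y.$$
This function is invariant under adding multiples of $\mathbf 1$. We also regard it as a function on $E=\mathbf 1^\perp$, and write $\Pi$ for the orthogonal projection onto $E$.

Let $\Sigma=\{y\in[0,1]^S:\min_iy_i=0,\ \max_iy_i=1\}$. It is triangulated by chains of nonempty proper subsets $T\subset S$, with the indicator vectors $\mathbf 1_T$ as vertices. Let $\Sigma_0$ and $\Sigma_1$ be the full subcomplexes on the false and the true vertices. They are isomorphic to the barycentric subdivisions of $K_0(\theta)$ and $K_1(\theta)$.

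The function $F$ is affine on each simplex, with $F(\mathbf 1_T)=\theta(T)-\sum_{i\in T}p_i$. So $F\ge\min_ip_i$ on $\Sigma_1$, and $F\le-\min_ip_i$ on $\Sigma_0$. Every $y\notin\mathbb R\mathbf 1$ is uniquely a positive multiple of a point of $\Sigma$ plus a multiple of $\mathbf 1$. Retracting each simplex linearly toward its true or its false face shows that the inclusions
$$\Sigma_1\subset\{F>0\},\qquad\Sigma_0\subset\{F<0\}\tag{12}$$
are homotopy equivalences.

### B. Necessity

**Lemma 1.** *Let $S=A(x_0)$, and suppose that $\theta=\varphi_{x_0}$ is not removable. Suppose also that the gradients $\nabla h_i(x_0)$, $i\in S$, are affinely independent, and that $\gamma_S(x_0)<c$. For every ball $B$ around $x_0$ there is $\eta>0$ such that no controller, even a time-varying one, satisfies*
$$h_{\rm c}(x(t))-h_{\rm c}(x(s))\ge c(t-s)-\eta\qquad(s\le t)\tag{13}$$
*along all of its solutions in $B$.*

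*Proof.* Choose $p$ as in (11). Shrink $B$ so that $h_{\rm c}=\hat\theta(H)$ and $p\cdot\dot H\le c-a$ on $B\times U$, for some $a>0$. Then (13) implies
$$F(H(x(t)))\ge F(H(x(s)))+a(t-s)-\eta.\tag{14}$$

By affine independence, $\Pi H$ is a submersion at $x_0$. So there is a continuous map $X$, defined for small $y\in\mathbb R^S$, with $X(0)=x_0$ and $H(X(y))\in y+\mathbb R\mathbf 1$. Choose $\varrho,t_1>0$ such that solutions through $X([0,\varrho]^S)$ stay in $B$ for time $t_1$, forward and backward. Since $U$ is compact, this choice does not depend on the controller. Take $\eta<\min\{\varrho\min_ip_i,\ at_1\}$, and suppose that (13) holds.

Let $Y_t(y)=H(x(t))$ for the solution with $x(0)=X(y)$. By (14), the maps $y\mapsto Y_t(\varrho y)$, $0\le t\le t_1$, send $\Sigma_1$ into $\{F>0\}$. At $t=0$ the map is homotopic to the inclusion, so it is a homotopy equivalence by (12).

On the cone over $\varrho\Sigma_1$ with apex $0$ we have $F\ge0$. Hence, by (14), $Y_{t_1}$ sends this whole cone into $\{F>0\}$. The homotopy equivalence is therefore null-homotopic, and $\Sigma_1$ is contractible. If $|S|=1$, the apex alone contradicts $F\equiv0$.

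Now prescribe $x(t_1)=X(y)$ and run the solutions backward. The same argument with $\{F<0\}$ shows that $\Sigma_0$ is contractible. Thus $\theta$ is removable, a contradiction. ∎

**Proof of Theorem 1, part 1.** Suppose that $S$ is essential and incompatible at $x$. Let $\theta$ be a nonconstant, nonremovable restriction of $\varphi_x$ to $S$. Let $v\in\{-1,0,1\}^{A(x)}$ be $0$ on $S$, $+1$ on the indices declared true, and $-1$ on those declared false.

By Assumption 1, there are states $x_0$ arbitrarily close to $x$ with $(h_i(x_0))_{i\in A(x)}\in\delta v+\mathbb R\mathbf 1$ for some $\delta>0$. At these states $A(x_0)=S$ and $\varphi_{x_0}=\theta$. By continuity, we can fix one of them and a constant $c$ with
$$\gamma_S(x_0)<c<-\alpha(h_{\rm c}(x_0)).$$

On a small closed ball $B$ around $x_0$, and for small $\varepsilon$, the CBF supplied by (A) satisfies $\max_u\dot h>c$. A partition of unity gives a controller with $\dot h>c$ on $B$. This controller satisfies (13) with $\eta=2\varepsilon$, contradicting Lemma 1. For a time-periodic CBF, the same argument produces a time-varying controller and the same contradiction. ∎

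**Proof of Theorem 2.** Move to a nearby state $x_0$ as above. By linear independence, we can keep $h_{\rm c}(x_0)=0$. Repeat the proof of Lemma 1 with $c=0$ and $\eta=2\varepsilon$. For the forward and the backward argument, use continuous maps $X_+$ and $X_-$, respectively, satisfying
$$H(X_\pm(y))=y+\big(\pm\varepsilon-\hat\theta(y)\big)\mathbf 1.$$
They exist by linear independence, and $\varrho,t_1$ can be fixed independently of small $\varepsilon$.

That proof uses (13) only when $x(s)=X_+(y)$ or $x(t)=X_-(y)$, where $h_{\rm c}$ equals $\varepsilon$ or $-\varepsilon$, respectively. In both cases (13) holds unless a solution passes from $\{h_{\rm c}\ge\varepsilon\}$ to $\{h_{\rm c}\le-\varepsilon\}$. ∎

### C. Removing a Critical Point

We use two results from topology.

**(T1)** [18, Thm. 1] A $\mathbb Z_2$-acyclic complex with at most seven vertices is collapsible. In particular, this applies to contractible complexes. *Collapsible* means reducible to one vertex by steps that delete a nonempty face $T$ together with $T\cup\{j\}$, where $T\cup\{j\}$ is the only face properly containing $T$.

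**(T2)** (Relative h-cobordism theorem [19].) Let $W$ be a compact, simply connected smooth manifold with corners, of dimension at least six. Suppose that its boundary consists of two ends $W_\pm$ and a side diffeomorphic to $\partial W_-\times[-a,a]$. If both inclusions $W_\pm\subset W$ are homotopy equivalences, then the product structure of the side extends to $W\cong W_-\times[-a,a]$.

**Lemma 2.** *If $\theta$ is removable and $p$ is a positive probability vector, then there is $G\in C^\infty(E)$ with $\sup|G-F|<\infty$ and $\inf|\nabla G|>0$.*

*Proof.* Call $v$ an *ascent direction* of a Lipschitz function at $z$ if the derivative along $v$ is bounded below by a positive constant almost everywhere near $z$. Directions in $\mathbb R^S$ are understood through $\Pi$.

Call a positively homogeneous Lipschitz function *fillable* if it agrees outside a ball with a Lipschitz function that has an ascent direction at every point.

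It suffices to prove that $F$ is fillable. Indeed, by compactness and homogeneity, there is then $\nu>0$ such that on every ball of radius $\nu$, the filled function has derivative at least $\nu$ along some unit vector, almost everywhere. Convolution with a mollifier of radius $\nu$ gives $G$.

*Step 1: interpolation.* Suppose that positively homogeneous Lipschitz functions $F_0,F_1$ have a common ascent direction at every $z\ne0$. We claim that if one is fillable, so is the other.

By homogeneity, the common unit directions can be chosen with a uniform lower bound $\nu$ on the derivatives. Also $|F_1-F_0|\le C|z|$ for some $C>0$. Outside the ball in which $F_0$ is filled, use
$$F_0+\lambda(|z|)(F_1-F_0),$$
where $\lambda$ rises from $0$ to $1$ on a bounded interval with $s|\lambda'(s)|\le\nu/(2C)$. Such a $\lambda$ exists because $\int^\infty ds/s$ diverges. The derivatives along the common directions remain at least $\nu/2$, which proves the claim.

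*Step 2: ascent away from the origin.* Let $y\notin\mathbb R\mathbf 1$. Choose $t_0$ strictly between two consecutive distinct coordinate values of $y$, and let $J=\{i:y_i>t_0\}$. By (10), near $y$ the derivative of $F$ along $\mathbf 1_J$ is
$$\theta(J)-\sum_{i\in J}p_i\ne0.$$
So one of $\pm\mathbf 1_J$ is an ascent direction, and its sign depends only on $\theta(J)$.

*Step 3: the case $|S|\le7$.* By (T1), $K_0(\theta)$ is collapsible. One collapse replaces $\theta$ by a monotone function $\theta'$, in which $T$ and $T\cup\{j\}$ have become true. Let $F'=\hat\theta'-p\cdot y$. We show that $F$ and $F'$ have a common ascent direction at every $y\notin\mathbb R\mathbf 1$.

If $J\notin\{T,T\cup\{j\}\}$, this follows from Step 2.

If $J=T$, then near $y$ the coordinate $y_j$ affects only those level sets in (10) that contain $T$. On sets containing $T$, adding or removing $j$ changes neither $\theta$ nor $\theta'$, because $T\cup\{j\}$ is the only face of $K_0(\theta)$ properly containing $T$.

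If $J=T\cup\{j\}$, then $y_j$ affects only level sets contained in $T\cup\{j\}$. Again, adding or removing $j$ changes neither function.

In these last two cases, $\hat\theta$ and $\hat\theta'$ are locally independent of $y_j$. So $F$ and $F'$ both have derivative $p_j>0$ along $-e_j$.

When the complex has collapsed to a single vertex $j$, the Boolean function no longer depends on $j$. Then $-e_j$ is an ascent direction everywhere, including the origin. Applying Step 1 along the sequence of collapses shows that $F$ is fillable.

*Step 4: the case $|S|\ge8$.* Let $\omega$ be a smooth probability density supported in the unit ball of $E$. For small $s>0$, put
$$\tilde F(z)=\int F(z+s|z|w)\,\omega(w)\,dw.$$
This function is Lipschitz, positively homogeneous, and smooth away from $0$. For $z\ne0$,
$$\partial_v\tilde F(z)=\int\nabla F(z+s|z|w)\cdot\Big(v+s\frac{z\cdot v}{|z|}w\Big)\,\omega(w)\,dw.$$
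By Step 2 and compactness of the unit sphere, $F$ and $\tilde F$ have common ascent directions away from $0$ for small $s$. Moreover, $|\nabla\tilde F|\ge2a$ there, with $a>0$ independent of $s$. Fix $s$ so small that also $|\tilde F-F|<a$ on the unit sphere.

On that sphere, the radial derivative of $\tilde F$ equals $\tilde F$. So its restriction to the sphere has no critical value in $[-a,a]$. Within the sphere, the inclusion $\{\tilde F\le-a\}\subset\{\tilde F\le a\}$ is therefore a homotopy equivalence. It factors through $\{F<0\}$, which is contractible by (12). Hence the subset $\{\tilde F\le-a\}$ of the sphere is contractible. Likewise, so is $\{\tilde F\ge a\}$.

Now consider
$$W=\{z\in E:|z|\le1,\ |\tilde F(z)|\le a\}.$$
It is a star-shaped manifold with corners, of dimension $|S|-1\ge7$. Its ends $W_\pm=W\cap\{\tilde F=\pm a\}$ project radially and homeomorphically onto the two contractible sets just found. Its side $W\cap\{|z|=1\}$ is a product with height function $\tilde F$.

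By (T2), there is a smooth function $q$ on $W$, without critical points, that equals $\tilde F$ on $\partial W$ and takes values in $[-a,a]$. Replace $\tilde F$ by $q$ on $W$. The result is Lipschitz. At boundary points of $W$, the two functions have a common ascent direction. On the side, including the corners, take a tangent direction of increasing height. Elsewhere on $W_\pm$, take $\nabla\tilde F$. Thus $\tilde F$ is fillable, and by Step 1 so is $F$. ∎

### D. Sufficiency

Let $\psi$ be locally Lipschitz and let $r$ be continuous. The *deficit* of a solution on $[s,t]$ is
$$\int_s^tr(x(t'))\,dt'-\big(\psi(x(t))-\psi(x(s))\big).$$
It is additive over consecutive intervals. A controller has *deficit at most $\eta$ on $Q$* if this bound holds for all of its solution segments in $Q$ of duration at most $1$. We say that $\psi$ *admits rate $r$ on $Q$* if such a controller exists for every $\eta>0$.

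We use two constructions repeatedly.

*Clocks.* If $x_0$ is not a rest state, its compact convex set of velocities misses $0$. Separation gives an affine function $\tau$ with $\tau(x_0)=0$ and $\dot\tau(x_0,u)\ge2$ for all $u\in U$. We call $\tau$ a *clock*.

*Switches.* Suppose that $\dot w\ge a>0$ for every input. A switch from $k'$ to $k''$ at $w=0$ is always implemented as
$$(1-\chi(w/\nu))\,k'+\chi(w/\nu)\,k'',$$
where $\chi$ is a smooth step from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. This is a controller because $U$ is convex. A solution crosses the layer $0\le w\le\nu$ in time at most $\nu/a$, and follows $k'$ or $k''$ outside it. In each use below, the number of layers crossed is bounded independently of $\nu$, and $\nu$ is chosen last. The layers therefore add an arbitrarily small error to each estimate.

**Lemma 3.** *Let $\Omega$ be open, and let $Z\subseteq\Omega$ be relatively closed and free of rest states. Suppose that $\psi$ admits rate $r$ on a neighborhood of each point of $Z$, and that a controller $k_0$ has nonpositive deficit on $\Omega\setminus Z$. Let $(Q_j)$ be a locally finite family of compact subsets of $\Omega$, and let $\eta_j>0$. Then one controller has deficit at most $\eta_j$ on $Q_j$ for every $j$.*

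*Proof.* At $x_0\in Z$, take a clock $\tau$ and put
$$w_\pm(x)=\tau(x)\pm\big(\varrho^2-|x-x_0|^2\big).$$
For small $\varrho$, we have $\dot w_\pm\ge1$ on the ball $B(x_0,2\varrho)$ for all inputs. The lens $L=\{w_-\le0\le w_+\}$ is a compact neighborhood of $x_0$ inside $\overline B(x_0,\varrho)$, and $\psi$ admits rate $r$ on it.

During one stay in $B(x_0,2\varrho)$, a solution enters and leaves $L$ at most once. To meet $L$ in a later stay, it must travel a distance of at least $\varrho$.

Cover $Z$ by a locally finite family of lenses $L_1,L_2,\dots$ in $\Omega$. Use a controller $k_i$ with small deficit on $L_i$ at the states of $L_i\setminus\bigcup_{i'<i}L_{i'}$, and use $k_0$ outside all lenses. Place the switching layers inside the lenses, using the weights $\chi(w_+/\nu_i)\chi(-w_-/\nu_i)$.

The set $Q_j$ meets finitely many lenses, and speeds are bounded on it. So the layers cut any solution in $Q_j$ of duration at most $1$ into at most $n_j$ pieces, where $n_j$ does not depend on the $k_i$ or the $\nu_i$. Each piece follows some $k_i$ within $L_i$, or follows $k_0$ outside $Z$.

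Each lens meets only finitely many $Q_j$. We can therefore choose the deficit of $k_i$ and the width $\nu_i$ small enough for all of those $j$ at once. ∎

The next lemma is the central step.

**Lemma 4.** *Let $\theta$ be nonconstant and monotone on the subsets of $S$, let $H=(h_i)_{i\in S}$ be any $C^1$ functions, and let $c\in\mathbb R$. Let $\Omega$ be open and free of rest states. Suppose that $\gamma_T>c$ on $\Omega$ whenever $\theta$ has a nonconstant, nonremovable restriction to $T$. Then $\psi=\hat\theta(H)$ admits rate $c$ on every compact subset of $\Omega$.*

*Proof.* We use induction on $|S|$. By Lemma 3, it suffices to treat some closed ball $Q$ around an arbitrary $x_0\in\Omega$.

If $\gamma_S(x_0)>c$, a constant input increases every $h_i$ at rate at least $c$ on a small ball, and hence also $\psi$. This covers $|S|=1$.

Otherwise $\gamma_S(x_0)\le c$, so $\theta$ is removable. Choose $c'>c$ and $Q$ such that the hypothesis holds with $c'$ on a neighborhood of $Q$. Shrinking $Q$, choose a clock $\tau$ and, by (11), a positive probability vector $p$ such that
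$$1\le\dot\tau\le\Lambda,\qquad p\cdot\dot H\le c'\qquad\text{on }Q\times U.$$

Let $v$ be a constant vector. Near a point where $H+v\notin\mathbb R\mathbf 1$, the function $\hat\theta(H+v)$ is given by a restriction of $\theta$ to fewer indices. Adding $v$ does not change any $\gamma_T$. The induction hypothesis and Lemma 3 therefore give:

> (∗) $\hat\theta(H+v)$ admits rate $c'$ on every compact subset of $Q$ on which $H+v\notin\mathbb R\mathbf 1$.

Below, $\rho>0$ is chosen small first, and then $\delta\to0$. Put $\ell=\delta/\rho$, and assume $\ell\le1$. *Period $j$* is the set of times at which $j\ell\le\tau<(j+1)\ell$. A period lasts at most $\ell$, and a solution of duration $t$ meets at most $\Lambda t/\ell+2$ periods. Deficits of $\psi$ are measured against $c'$ until the last line of each case.

We distinguish two cases according to the convex set
$$V=\{\Pi\dot H(x_0,u):u\in U\}\subset E.$$

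*Case 1: $0$ is not an interior point of $V$.* There is a unit vector $\xi\in E$ with $\xi\cdot\dot H(x_0,u)\le0$ for all $u$. Choose $\rho$ with $9\Lambda\rho\le c'-c$, and shrink $Q$ so that $\xi\cdot\dot H\le\rho/2$ on $Q\times U$.

By (∗), some controller $k'$ has deficit at most $\delta$ for $\psi$ on $Q\cap\{\xi\cdot H\ge\delta\}$. Also by (∗), some $k''$ has deficit at most $\delta$ for $\hat\theta(H-3\delta\xi)$ on $Q\cap\{\xi\cdot H\le2\delta\}$. This shifted function is within $3\delta$ of $\psi$, so $k''$ has deficit at most $7\delta$ for $\psi$ there.

During period $j$, use $k'$ where $w_j\le0$ and $k''$ where $w_j>0$, with
$$w_j=\delta+\rho(\tau-j\ell)-\xi\cdot H.$$
Since $0\le\rho(\tau-j\ell)<\delta$, each controller is used only within its designated set. Since $\dot w_j\ge\rho/2$, there is at most one switch inside a period.

Including the switching layers, each period contributes a deficit of at most $9\delta$. Over duration $t$, the total is at most $9\Lambda\rho t+18\delta$. Measured against $c$, the deficit is at most $18\delta$.

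*Case 2: $0$ is an interior point of $V$.* Choose a simplex in $V$ with $0$ in its interior, and lift its vertices to $U$. This gives $b_0>0$ and an affine map $w\mapsto u(w)\in U$ on the unit ball of $E$ with
$$\Pi\dot H(x_0,u(w))=2b_0w.$$
Shrink $Q$ so that $|\Pi\dot H(x,u)-\Pi\dot H(x_0,u)|\le b_0$ on $Q\times U$.

Take $G$ from Lemma 2, and put $b=b_0\inf|\nabla G|>0$. For small $s>0$, the rescaling $G_s(z)=sG(z/s)$ is within $\delta/2$ of $F$, and it has the same lower bound on its gradient. The controller
$$k''(x)=u\Big(\frac{\nabla G_s}{|\nabla G_s|}(\Pi H(x))\Big)$$
increases $G_s(\Pi H)$ at rate at least $b$. Write $\Phi=F(H)=\psi-p\cdot H$. Then under $k''$,
$$\Phi(x(t_2))-\Phi(x(t_1))\ge b(t_2-t_1)-\delta.\tag{15}$$
Although $b$ may be much smaller than the desired rate, it does not depend on $\delta$.

Since $F$ vanishes on $\mathbb R\mathbf 1$, (∗) gives a controller $k'$ with deficit at most $\delta$ for $\psi$ on $Q\cap\{|\Phi|\ge\delta\}$. Because $p\cdot\dot H\le c'$, the function $\Phi$ drops by at most $\delta$ along any $k'$-segment in that set.

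Call $\{|\Phi|\le\delta\}$ the *band*. Split an arbitrary $k'$-segment in $Q$, of duration at most $1$, at its first and last visits to the band. This shows that $\Phi$ drops by at most $\delta+2\delta+\delta=4\delta$ along it.

Put $\sigma=7\Lambda\delta/b$, and take $\rho$ small enough that $\sigma<\ell$. In each period, use $k''$ for the first $\sigma$ units of the clock, and $k'$ for the rest.

A complete $k''$-phase lasts at least $\sigma/\Lambda$, so by (15) it raises $\Phi$ by at least $6\delta$. Allowing an error of $\delta$ for the switching layers, we conclude:

- over a complete period, $\Phi$ rises by at least $\delta$;
- over any part of a period, $\Phi$ drops by at most $6\delta$.

If $q$ complete periods lie between two visits to the band, then $2\delta\ge q\delta-12\delta$, so $q\le14$. Thus a solution in $Q$ visits the band during at most $16$ periods.

Let $M=|c'|+\max_{i,Q,U}|\dot h_i|$, which bounds the deficit per unit time. The periods with a visit to the band contribute at most $16M\ell$ in total. Every other period contributes at most $M\sigma+2\delta$. Over duration $t$, the deficit is therefore at most
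$$16M\ell+(M\sigma+2\delta)\Big(\frac{\Lambda t}{\ell}+2\Big)=C\rho t+C_\rho\delta,$$
where $C=\Lambda(7M\Lambda/b+2)$ is independent of $\rho$ and $\delta$, and $C_\rho$ is independent of $\delta$. Choose $\rho$ with $C\rho\le c'-c$. Measured against $c$, the deficit is at most $C_\rho\delta$, which tends to $0$. ∎

Define $\mu(x)$ as the minimum of $\gamma_S(x)$ over all sets $S$ essential at $x$, together with $S=R(x)$ if $x$ is a rest state. The rest states form a closed set, so (7) shows that $\mu$ is lower semicontinuous.

**Lemma 5.** *Let $r$ and $e$ be continuous on $D$, with $r<\mu$ and $e>0$. Then there is $h\in C^\infty(D)$ with $h_{\rm c}-e\le h\le h_{\rm c}$ and $\max_u\dot h>r$ on $D$.*

*Proof.* By lower semicontinuity, there is a continuous function $\delta>0$ with $r+\delta<\mu$.

*Step 1: local controllers.* At each rest state $x$, some input satisfies $\dot h_i>r+\delta$ for all $i\in R(x)$, and it continues to do so nearby. By (7) and a partition of unity, there is a controller $k_0$ with
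$$\dot h_i(x,k_0(x))\ge r(x)+\delta(x)\qquad\forall i\in R(x)$$
on an open neighborhood of the rest states. Near any $x$, the function $h_{\rm c}$ is a min–max of the $h_i$ with $i\in R(x)$. So $k_0$ increases $h_{\rm c}$ at rate at least $r+\delta$ on this neighborhood. Let $Z$ be its complement in $D$.

At $x\in Z$, choose $c$ with $r(x)+\delta(x)<c<\mu(x)$. Apply Lemma 4 to $\varphi_x$ on a small ball. It follows that $h_{\rm c}$ admits rate $r+\delta$ near $x$. Thus the hypotheses of Lemma 3 hold.

*Step 2: one global controller.* Take a smooth partition of unity $(\pi_j)_{j\ge1}$ on $D$ with compact supports. Let $Q_j\subset D$ be a locally finite family of compact neighborhoods of these supports, and put $\delta_j=\min_{Q_j}\delta$. Choose $\varepsilon_j>0$ with
$$4\varepsilon_j\le e,\qquad4\varepsilon_j|\dot\pi_j|\le2^{-j}\delta_j/8\qquad\text{on }Q_j\times U.$$

Choose $t_j\in(0,1]$ so that, for every admissible input, solutions starting near $\operatorname{supp}\pi_j$ have the following properties up to time $t_j$: they stay in $Q_j$, they change $h_{\rm c}$ by at most $\varepsilon_j$, and they change $r+\delta$ by at most $\delta_j/4$.

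Lemma 3 gives a controller $k$ with deficit at most $t_j\delta_j/4$ on each $Q_j$, for the function $h_{\rm c}$ and the rate $r+\delta$.

*Step 3: averaging.* Let $v=f+gk$, with flow $\phi_t$. Near $\operatorname{supp}\pi_j$, define
$$\bar h_j(x)=\frac1{t_j}\int_0^{t_j}h_{\rm c}(\phi_t(x))\,dt.$$
This function is locally Lipschitz and within $\varepsilon_j$ of $h_{\rm c}$. Almost everywhere,
$$\nabla\bar h_j\cdot v=\frac{h_{\rm c}\circ\phi_{t_j}-h_{\rm c}}{t_j}\ge r+\frac\delta2.$$
Mollify $\bar h_j$ and subtract $2\varepsilon_j$. Since $v$, $r$ and $\delta$ are continuous, this gives a smooth function $q_j$ satisfying
$$h_{\rm c}-4\varepsilon_j\le q_j\le h_{\rm c},\qquad\nabla q_j\cdot v\ge r+\delta/4\qquad\text{on }\operatorname{supp}\pi_j.$$

Set $h=\sum_j\pi_jq_j$. Then $h_{\rm c}-e\le h\le h_{\rm c}$. Using $\sum_j\nabla\pi_j=0$, we obtain
$$\nabla h\cdot v=\sum_j\pi_j\nabla q_j\cdot v+\sum_j(q_j-h_{\rm c})\nabla\pi_j\cdot v\ge r+\frac\delta4-\frac\delta8>r.\qquad∎$$

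**Proof of Theorem 1, parts 2 and 3.** At a rest state with $h_{\rm c}>0$, every set is strictly compatible. Hence (B) and Assumption 2 give $\mu\ge-\alpha(h_{\rm c})$ on $D$.

Apply Lemma 5 with $e=\varepsilon/2$ and $r=-\alpha(h_{\rm c}+\varepsilon/2)$, and add $\varepsilon$ to the result. The function $h$ so obtained lies between $h_{\rm c}+\varepsilon/2$ and $h_{\rm c}+\varepsilon$, and
$$\max_u\dot h>r\ge-\alpha(h).$$

If compatibility is strict, then $\mu>-\alpha(h_{\rm c})$. Lower semicontinuity and a partition of unity give a continuous $e$ with $0<e\le\varepsilon$ and $r:=-\alpha(h_{\rm c}-e)<\mu$. Lemma 5 then gives $h_{\rm c}-\varepsilon\le h\le h_{\rm c}$, and again $\max_u\dot h>r\ge-\alpha(h)$.

For part 3, append a state $s\in\mathbb R/\mathbb Z$ with $\dot s=1$. The extended system has the same essential sets and the same functions $\gamma_S$, but no rest states. Lemmas 3–5 use only small coordinate balls and partitions of unity, so they apply on $D\times\mathbb R/\mathbb Z$. The necessity statement was proved in Appendix B. ∎

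### E. Decision Trees and Read-Once Formulas

**Proof of Corollary 1.** Let $\theta$ be a nonconstant restriction of $\varphi$ to a set $S$ with $|S|>d$. It can always be evaluated without inspecting every index of $S$. The same is then true of membership in $K_0(\theta)$ and in $K_1(\theta)$. By [11], a nonvoid complex with this property, other than the full simplex, is collapsible and hence contractible. So $\theta$ is removable. The last assertion follows from Theorem 1. ∎

**Proof of Theorem 3.** Fix $x$. In the formula tree, delete every subtree whose min–max value at $x$ differs from that of its parent. What remains is a read-once formula for $\varphi_x$, and its leaves are exactly $R(x)$. Denote the resulting function on subsets of $R(x)$ by $\theta$.

The multilinear polynomial of $\theta$ is built by the operations $\prod_jP_j$ and $1-\prod_j(1-P_j)$ on disjoint sets of variables. Its coefficient of $\prod_{i\in R(x)}y_i$ is therefore $\pm1$. This coefficient also equals
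$$\sum_{T\subseteq R(x)}(-1)^{|R(x)\setminus T|}\theta(T),$$
which is, up to sign, the reduced Euler characteristic of $K_0(\theta)$. So $K_0(\theta)$ is not contractible, and $R(x)$ is essential.

By the chain rule, $\nabla h_\kappa=\sum_i\lambda_i\nabla h_i$, where $\lambda$ is a probability vector. Each $\lambda_i$ is the product of the softmax or softmin weights along the path from leaf $i$ to the root. If $i\notin R(x)$, this path contains a child whose min–max value differs from its parent's. The corresponding weight tends to $0$ uniformly near $x$ as $\kappa\to\infty$.

Let $u$ attain $\gamma_{R(x)}(x)$. For every $\delta>0$, it follows that
$$\dot h_\kappa(x',u)\ge\gamma_{R(x)}(x)-\delta$$
for all $x'$ in a neighborhood of $x$ and all large $\kappa$. Under (B), we have $\gamma_{R(x)}(x)>-\alpha(h_{\rm c}(x)+\varepsilon)$. Since $h_\kappa\to h_{\rm c}$ uniformly, $h_\kappa+\varepsilon$ satisfies (2) strictly near $x$ for all large $\kappa$. A finite cover of $Q$ completes the argument.

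Under strict compatibility, the same reasoning applies to $h_\kappa-b/\kappa$. The last assertion follows from Theorem 1. ∎
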